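\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Expect}{\mathop{\bf E}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Equilibration and Condition Number via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diamond and Boyd that a scaling
equilibrates a square matrix exactly when it minimizes a certain upper bound on
the condition number, and that this bound is tight within a factor of two.
The proof splits the Frobenius norm by entries, by rows, and by singular
values, and applies $e^{y-1}\geq y$ each time.
It uses no auxiliary optimization problem and computes no derivatives.
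We also give a complete proof of their explicit $O(1/t)$ bound for stochastic
matrix-free equilibration, removing a step of the original derivation that does
not hold in general.
\end{abstract}

\section{Equilibration}

A scaling of $A\in\reals^{m\times n}$ is a matrix $DAE$, where $D$ and $E$ are
diagonal and nonsingular.
It is equilibrated if each row has $\ell_2$-norm $\alpha$ and each column has
$\ell_2$-norm $\beta$.
Such scalings, which can be computed by the Sinkhorn-Knopp algorithm
\cite{SK67}, are widely used as preconditioners.

Diamond and Boyd \cite{DB16} justify this practice using the function
\[
\Phi(U)=\frac{\exp(\|U\|_F^2/2)}{|\det U|},
\]
defined for nonsingular $U\in\reals^{n\times n}$.
Their two theorems say that the scalings with unit rows and columns are the
minimizers of $\Phi$, and that $2e^{-n/2}\Phi$ is a nearly tight upper bound on
the condition number.
For the first, they transform the minimization of $\Phi$ into a convex problem
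in logarithmic variables and appeal to its optimality conditions.
For the second, they factor $\Phi$ and solve two further convex problems, each
in one variable.

Both theorems have close relatives.
Variational descriptions of doubly stochastic scaling go back at least to
Marshall and Olkin \cite{MO68}; see the survey \cite{Ide16}.
The use of the entries of a doubly stochastic matrix as weights in a mean
inequality is familiar from work on capacity \cite[\S3]{GGOW15}.
The function $2\log\Phi(U)$ is the potential of Byrd and Nocedal \cite{BN89},
evaluated at $U^TU$.
Guggenheimer, Edelman, and Johnson \cite{GEJ95} bound the condition number by
applying the arithmetic-geometric mean inequality to regrouped squared singular
values, and the sharp version of their bound is due to Merikoski et al.\
\cite{MUV97}.
More recently, Ghadimi et al.\ \cite{GJS25} connect Sinkhorn-Knopp scaling with
the stationary points of a scale-invariant relative of $\Phi$.

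In this paper we obtain both theorems, which we state together as
Theorem~\ref{thm:main}, from three substitutions into a single inequality.
The inequality is a form of the weighted arithmetic-geometric mean inequality,
and the substitutions draw on the work above.
What we add is the observation that this inequality and its equality case
suffice for the whole result.
The proof is in \S\ref{sec:main}.

The remaining guarantee in \cite{DB16} is a convergence bound for a stochastic
method, which we prove independently in \S\ref{sec:sgd}.
There we keep the telescoping argument of Lacoste-Julien, Schmidt, and Bach
\cite{LSB12}, which we do not claim to shorten, and replace the derivation of
the explicit constant.

\section{Equilibration via one inequality}\label{sec:main}

\subsection{The inequality}

Each way of writing $\|U\|_F^2$ as a weighted sum of squares, with total weight
$n$, gives a lower bound on $\Phi(U)$.

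\begin{lemma}\label{lem}
Suppose $U\in\reals^{n\times n}$ is nonsingular and
$\|U\|_F^2=\sum_k\lambda_kr_k^2$, where $r_k>0$, $\lambda_k\geq0$, and
$\sum_k\lambda_k=n$. Then
\begin{equation}\label{ineq:key}
\Phi(U)\geq e^{n/2}\,\frac{\prod_k r_k^{\lambda_k}}{|\det U|},
\end{equation}
with equality if and only if $r_k=1$ whenever $\lambda_k>0$.
\end{lemma}

\begin{proof}
We have $e^{y-1}\geq y$, with equality only at $y=1$.
Set $y=r_k^2$, raise to the power $\lambda_k/2$, and multiply over $k$.
\end{proof}

\subsection{Equilibration and condition number}

We write $\sigma_1\geq\cdots\geq\sigma_n>0$ for the singular values of $U$, and
$\kappa=\sigma_1/\sigma_n$ for its condition number.

\begin{theorem}[{\cite[Theorems 2.1 and 2.2]{DB16}}]\label{thm:main}
Let $A\in\reals^{n\times n}$ be nonsingular.
\begin{enumerate}
\item[(a)] A scaling of $A$ has unit rows and columns if and only if it
minimizes $\Phi$ among all scalings of $A$.
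\item[(b)] Every nonsingular $U\in\reals^{n\times n}$ satisfies
\[
2e^{-n/2}\Phi(U)\geq\kappa+1/\kappa,
\]
and equality is attained for each possible value of $\kappa$.
In particular, $2e^{-n/2}\Phi(U)$ is always at least $\kappa$, and is at most
$2\kappa$ for some $U$ with condition number $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\Phi(B)=e^{n/2}/|\det B|$ when $B$ has unit rows.

\emph{Entries.}
Suppose the scaling $B$ has unit rows and columns.
Any scaling has the form $U=\diag(p)B\diag(q)$, so we can take
$\lambda_{ij}=B_{ij}^2$ and $r_{ij}=|p_iq_j|$.
The weights sum to one along each row and column, so
$\prod_{i,j}r_{ij}^{\lambda_{ij}}=\prod_i|p_i|\prod_j|q_j|=|\det U|/|\det B|$.
Thus (\ref{ineq:key}) reads $\Phi(U)\geq\Phi(B)$.

\emph{Rows.}
Conversely, suppose the scaling $U$ minimizes $\Phi$.
Take $\lambda_i=1$, and let $r_i$ be the norm of row $i$ of $U$.
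The scaling $B=\diag(r)^{-1}U$ has unit rows, and (\ref{ineq:key}) again reads
$\Phi(U)\geq\Phi(B)$.
Minimality forces equality, so every $r_i=1$.
Transposing gives the same for the columns, which proves (a).

\emph{Singular values.}
For $n\geq2$, take $\lambda_1=2$, $r_1^2=(\sigma_1^2+\sigma_n^2)/2$, and
$\lambda_k=1$, $r_k=\sigma_k$ for $1<k<n$.
Then (\ref{ineq:key}) reads
\[
2e^{-n/2}\Phi(U)\geq\frac{\sigma_1^2+\sigma_n^2}{\sigma_1\sigma_n}
=\kappa+1/\kappa.
\]
Equality holds for $U=\diag(c\kappa,1,\ldots,1,c)$ with
$c=(2/(1+\kappa^2))^{1/2}$, since then $c\kappa\geq1\geq c$ and every $r_k=1$.
For $n=1$ we have $\kappa=1$, and we take $\lambda_1=1$, $r_1=\sigma_1$, with
equality at $U=1$.
\end{proof}

The proof does not assume that $A$ can be equilibrated.
When it cannot, part (a) says that $\Phi$ has no minimizer among the scalings
of $A$.

\section{Stochastic method}\label{sec:sgd}

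\subsection{Projected stochastic gradient}

We first recall the method of \cite{DB16}.
Let $A\in\reals^{m\times n}$ be arbitrary and fix $\alpha,\beta,\gamma,M>0$.
For $x=(u,v)\in\reals^m\times\reals^n$, put $D=\diag(e^u)$ and $E=\diag(e^v)$.
The goal is to minimize
\[
f(x)=(1/2)\|DAE\|_F^2-a^Tx+(\gamma/2)\|x\|_2^2,
\qquad a=(\alpha^2\ones,\beta^2\ones),
\]
over the box $\mathcal B=[-M,M]^{m+n}$.
The first term is a nonnegative combination of exponentials of linear functions,
so $f$ is $\gamma$-strongly convex.
We denote its minimizer over $\mathcal B$ by $x^\star$.

\paragraph{Gradient estimate.}
Let $s\in\{-1,1\}^n$ and $w\in\{-1,1\}^m$ have independent uniform entries, and
set
\[
z(x)=(|DAEs|^2,\;|EA^TDw|^2),\qquad g(x)=z(x)-a+\gamma x,
\]
where $|\cdot|^2$ acts elementwise.
For $p\in\reals^n$, expanding the powers gives
\begin{equation}\label{eq:moments}
\Expect(p^Ts)^2=\|p\|_2^2,\qquad
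\Expect(p^Ts)^4=\sum_jp_j^4+3\sum_{j\neq k}p_j^2p_k^2
=3\|p\|_2^4-2\sum_jp_j^4.
\end{equation}
Hence $\Expect z(x)$ lists the squared row and column norms of $DAE$, and
$\Expect g(x)=\nabla f(x)$.

\paragraph{Method.}
Starting from $x^0=0$, and with fresh signs at each step, the method computes
\[
x^t=\Pi_{\mathcal B}\left(x^{t-1}-\eta_tg(x^{t-1})\right),\qquad
\eta_t=\frac{2}{\gamma(t+1)},
\]
where $\Pi_{\mathcal B}$ is Euclidean projection.
Its output after $T$ steps is
\[
\bar x=\frac{2}{(T+1)(T+2)}\sum_{t=0}^T(t+1)x^t.
\]

\subsection{Convergence rate}

Diamond and Boyd state that
\begin{equation}\label{ineq:db}
\Expect f(\bar x)-f(x^\star)\leq\frac{2K}{\gamma(T+1)}
\end{equation}
for $K=\max_{x\in\mathcal B}\Expect\|g(x)\|_2^2$, and also for the explicit
constant
\[
K_{\rm DB}=\|R-a+\gamma M\ones\|_2^2+4\gamma M\ones^Ta+Q,
\]
where
\[
R=e^{4M}(|A|^2\ones,\;|A^T|^2\ones),\qquad
Q=3\|R\|_2^2-4e^{8M}\sum_{i,j}A_{ij}^4.
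\]
(The first term of $K_{\rm DB}$ is $\|\nabla f(M\ones)\|_2^2$.)

They arrive at $K_{\rm DB}$ as an upper bound on the first constant, by
estimating the largest gradient on the box.
This step can fail.
Take $m=n=1$, $\alpha=\beta=M=1$, $\gamma=0.1$, and $A=e^{-2}/\sqrt2$.
Then $K_{\rm DB}=0.32+0.8+0.5=1.62$, while
$\Expect\|g(0)\|_2^2=2(1-e^{-4}/2)^2>1.96$.

The bound (\ref{ineq:db}) is nevertheless true for both constants, and the
estimate of the largest gradient is not needed.
We use an idea from composite mirror descent \cite{DSST10}: part of the
objective, here a linear part, can be evaluated at the next iterate, and then
its gradient drops out of the second moment.

\begin{theorem}\label{thm:rate}
For $b\in\reals^{m+n}$ with nonnegative entries, let
$G(b)=\max_{x\in\mathcal B}\Expect\|g(x)+b\|_2^2$. Then
\[
\Expect f(\bar x)-f(x^\star)\leq
\frac{2\left(G(b)+2\gamma M\ones^Tb\right)}{\gamma(T+2)}.
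\]
\end{theorem}

\begin{proof}
Write $d_t=\|x^t-x^\star\|_2^2$, $\delta^t=x^t-x^{t-1}$, and $g^t=g(x^{t-1})$.
The projection satisfies
$(x^{t-1}-\eta_tg^t-x^t)^T(x^\star-x^t)\leq0$, which is the same as
\[
2\eta_t(g^t)^T(x^t-x^\star)\leq d_{t-1}-d_t-\|\delta^t\|_2^2.
\]
We add $0\leq\|\delta^t+\eta_t(g^t+b)\|_2^2$ and divide by $2\eta_t$ to get
\[
(g^t)^T(x^{t-1}-x^\star)\leq
\frac{d_{t-1}-d_t}{2\eta_t}+\frac{\eta_t}{2}\|g^t+b\|_2^2+b^T\delta^t.
\]
By unbiasedness and strong convexity, the expectation of the left side given
$x^{t-1}$ is at least $f(x^{t-1})-f(x^\star)+(\gamma/2)d_{t-1}$.
Multiplying by $t$ and using $t\eta_t/2\leq1/\gamma$, we find
\[
t\left(\Expect f(x^{t-1})-f(x^\star)\right)\leq
\frac{\gamma}{4}\Expect\left((t-1)t\,d_{t-1}-t(t+1)d_t\right)
+\frac{G(b)}{\gamma}+t\Expect b^T\delta^t.
\]
Now sum over $t=1,\ldots,T+1$.
(The extra iterate appears only in the analysis.)
The first terms on the right telescope to a nonpositive number, and
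\[
\sum_{t=1}^{T+1}t\delta^t=\sum_{t=0}^{T}(x^{T+1}-x^t)\leq2M(T+1)\ones
\]
elementwise.
The total is therefore at most $(T+1)(G(b)/\gamma+2M\ones^Tb)$.
Dividing by $(T+1)(T+2)/2$ and using convexity of $f$ finishes the proof.
\end{proof}

\paragraph{The two constants.}
The choice $b=0$ is the result of \cite{LSB12}, and gives (\ref{ineq:db}) with
the first constant.
For the second we choose $b=a$, so that $g(x)+b=z(x)+\gamma x$.
Both moments in (\ref{eq:moments}) are nondecreasing in each $p_j^2$.
Comparing with the corner $x=M\ones$, we get $0\leq\Expect z(x)\leq R$ and
$\Expect\|z(x)\|_2^2\leq Q$ on $\mathcal B$.
Expanding $\|z(x)+\gamma x\|_2^2$ now gives
\[
G(a)+2\gamma M\ones^Ta\leq
Q+2\gamma M\ones^T(R+a)+\gamma^2M^2(m+n)
=K_{\rm DB}-\|R-a\|_2^2.
\]
So (\ref{ineq:db}) holds with $K_{\rm DB}$, and even with
$K_{\rm DB}-\|R-a\|_2^2$.

\section{Variants}

Two related results also follow directly from Lemma~\ref{lem}.

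\paragraph{Uniqueness.}
Let $B$ be nonsingular, and suppose that $B$ and $U=\diag(p)B\diag(q)$, with
$p,q>0$, both have unit rows and columns.
Both minimize $\Phi$, so the splitting by entries gives equality in
(\ref{ineq:key}).
Hence $p_iq_j=1$ whenever $B_{ij}\neq0$, and $U=B$.
This recovers, for nonsingular matrices, the uniqueness of the equilibrated
matrix \cite{SK67}.

\paragraph{Scale-invariant form.}
Let $\omega(U)=\|U\|_F^2/(n|\det U|^{2/n})$, which is the measure of Dennis and
Wolkowicz \cite{DW93} applied to $U^TU$.
The lemma with a single term of weight $n$ gives
\[
\min_{c>0}\Phi(cU)=(e\,\omega(U))^{n/2},
\]
with the minimum attained when $\|cU\|_F^2=n$.
Theorem~\ref{thm:main}(b) then becomes $\kappa+1/\kappa\leq2\omega(U)^{n/2}$, an
equivalent form of the bound in \cite{MUV97}.
Part (a) says that a scaling minimizes $\omega$ exactly when all its rows and
columns have a common norm.
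The equilibrated scalings, which appear as stationary points of $\omega$ in
\cite{GJS25}, are thus its global minimizers.

\end{document}
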